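# Perfect Tracking under Arbitrary Model Mismatch for Plants with Fading Memory: Π-MPC with a Set-Valued Observer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model predictive control with a periodic disturbance observer (Π-MPC) is known to remove the tracking error if the optimization stays feasible, the constraints become inactive, and the closed loop converges to a periodic trajectory. We redesign the scheme so that none of these hypotheses is needed for plants with exponentially fading memory. Given noise-free outputs and a bound on the fading rate, the error converges to zero whenever an admissible periodic input can produce the reference. The mismatch may be arbitrarily large, and constraints may stay active. The number of periods with an error above $\varepsilon$ has a bound independent of the period length, and we prove that the leading term of its exponent is optimal among all controllers. The scheme solves a nonconvex target problem once per period and meets output constraints asymptotically. With full preview and an infinite-horizon target selection, it tracks every reference, periodic or not, that some admissible input tracks asymptotically. We show that finite preview is insufficient for this.

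## I. Introduction

Offset-free model predictive control (MPC) corrects an inaccurate model with an estimated disturbance [2]. Pabon et al. [1] carried this idea from setpoints to periodic references. Their main theorem gives zero asymptotic error under three hypotheses: the MPC problem is always feasible, its constraints are eventually inactive, and the closed loop converges to a periodic trajectory.

All three are statements about the closed loop, and a poor model can invalidate them (Remark 1). It is therefore natural to ask which properties of the plant alone permit perfect tracking, how long the controller must learn, and whether periodicity matters. The last question is left open in [1].

We answer these questions for plants with fading memory. The disturbance is indexed by the input history, and the observer retains every value that the data have not excluded. Among the targets that might still track exactly, the controller takes the one that is easiest to switch to.

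**Statement of Contributions:** All results concern time-invariant plants with fading memory and compact convex input constraints.

1. We remove the three hypotheses of [1, Thm. 1] for a modified Π-MPC scheme (Thm. 1). We require a bound on the fading rate and the existence of a periodic tracking input. No mismatch bound, non-resonance condition, minimum-phase property or differentiability is used.
2. We bound the number of inaccurate periods, for all tolerances at once and uniformly in the period $N$. Both the order for fixed $N$ and the leading term of the uniform exponent are optimal (Thm. 3a). For regular problems, the same controller has a logarithmic count.
3. Given a modulus of continuity for the plant, up to an unknown factor, we track every asymptotically trackable reference (Thm. 2). This is an existence result that uses the entire future reference, which cannot be avoided (Thm. 3b).

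**Related Work:** Kuntz and Rawlings [3] prove stability of offset-free MPC for setpoints, with differentiable dynamics, constraint backoffs and small mismatch. Köhler [4] allows large uncertainty, but considers setpoints, state measurements and a known linear parametrization. The predictive regulators in [5], [6] treat linear plants with a known signal generator. General references appear in [7], where a suitable disturbance model and a convergent observer are assumed. Outside MPC, regulation results typically use structure such as minimum phase [8] or a monotone steady-state map [9], or search over finitely many parameters [10], [11].

The closest method is that of Ho et al. [12]. They select models from nested consistent sets and obtain finitely many mistakes, given a compact parametrization and a robust controller for each parameter. We borrow nearest-point selection and the counting of mistakes by compactness. We apply them to input histories, which lets us reach zero error without a robustness margin and obtain sharp counts.

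Other ingredients are also known. The observer is a set-membership Lipschitz estimator [13] with an adapted constant, as in [14]. Trying inputs that have not been excluded goes back to Lipschitz optimization [15], and nearest-neighbor arguments in feedback appear in [16]. We use optimized periodic targets [17] and a contraction constraint [18]. Squared-logarithmic entropy is classical for exponentially decaying sequences [19], as is the use of preview for inversion [20]. To our knowledge, the guarantees in Thms. 1 and 2 and their optimality are new.

**Outline:** Sec. II states the assumptions. Sec. III constructs the observer, and Sec. IV gives the controller and the main theorem. Sec. V treats non-periodic references, Sec. VI proves lower bounds, and Sec. VII concludes.

## II. Problem Setup

**Notation:** The norm $\|\cdot\|$ and the distance $\operatorname{dist}$ refer to the maximum norm. For $P\succ0$, we write $\|x\|_P^2=x^\top Px$, and $\|A\|_P$ is the induced norm. Period $k\ge0$ consists of the times $kN,\dots,kN+N-1$.

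The unknown plant, of unknown order, is
$$x^{\mathrm f}(t+1)=f^{\mathrm f}(x^{\mathrm f}(t),u(t)),\qquad y(t)=g^{\mathrm f}(x^{\mathrm f}(t)),\qquad z(t)=Hy(t).\tag{1}$$
Only $y\in\mathbb R^{n_y}$ is measured, and $H$ is known. An input is *admissible* if it takes values in a compact convex set $\mathcal U\subset\mathbb R^m$. After scaling, $\mathcal U$ lies in a cube of side one.

Given a reference $r$ and a closed output constraint set $\mathcal Y$, define
$$\mathcal Y_t=\{y\in\mathcal Y:Hy=r(t)\},\qquad e(t)=\operatorname{dist}(y(t),\mathcal Y_t).\tag{2}$$
The sets $\mathcal Y_t$ are assumed nonempty. The goal is $e(t)\to0$, which implies both $\|z(t)-r(t)\|\to0$ and $\operatorname{dist}(y(t),\mathcal Y)\to0$.

The *history* of an input $v:\mathbb Z\to\mathcal U$ at time $t$ is $h_v(t)=(v(t-1),v(t-2),\dots)$. The applied input $u$ is extended to negative times by a fixed element of $\mathcal U$. On the set $\mathcal H$ of all histories we use
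$$|h-h'|_\rho=\sup_{i\ge0}\rho^i\|h_i-h_i'\|\le1,\qquad \rho\in(0,1).$$

**Assumption 1** (Fading memory, cf. [21]). There are $F:\mathcal H\to\mathbb R^{n_y}$ and $M>0$ such that, for all histories, all admissible inputs and all $t\ge0$,
$$\|F(h)-F(h')\|\le M|h-h'|_\rho,\qquad \|y(t)-F(h_u(t))\|\le M\rho^t.\tag{3}$$

The controller knows $\rho$, but neither $F$ nor $M$. Incrementally exponentially stable Lipschitz plants satisfy this assumption (Prop. 4 in the appendix). Sec. V removes the need to know the rate.

**Assumption 2** (Trackability). The reference is $N$-periodic, and some unknown admissible $N$-periodic input $p^\star$ satisfies $F(h_{p^\star}(t))\in\mathcal Y_t$ for all $t$.

The input $p^\star$ need not be unique and may saturate. Under Assumption 1 and with $\mathcal Y=\mathbb R^{n_y}$, the hypotheses of [1, Thm. 1] imply Assumption 2: take the limiting input as $p^\star$.

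The prediction model is
$$x(t+1)=Ax(t)+Bu(t),\qquad y(t)=Cx(t)+d(t).\tag{4}$$
We require only that the spectral radius of $A$ is less than $\rho$. For a Schur matrix this can be arranged by increasing $\rho$. Since the model state need not describe the plant, we constrain the measured output in place of the model state constrained in [1].

**Remark 1.** These assumptions do not suffice for the original scheme. Take the plant $y(t+1)=-u(t)$, the model $A=0$, $B=C=H=1$, and $r=0$, $\mathcal U=[-\frac12,\frac12]$. Apply [1, Alg. 2] with an output disturbance and state constraint set $[-1,1]$. At $u=\hat x=\frac12$, $y=-\frac12$, $\hat d_j=-1$, the innovation is zero and the input target is $1$, so the MPC returns $\frac12$. This is an equilibrium with nonzero error for every choice of gains and weights.

## III. Set-Valued Disturbance Observer Design

This section defines the observer, states its accuracy (Prop. 1), and measures the space that it has to learn (Prop. 2).

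The map $\chi(h)=\sum_{i\ge0}A^iBh_i$ is Lipschitz on $\mathcal H$. We simulate $\hat x(t+1)=A\hat x(t)+Bu(t)$ from $\hat x(0)=\chi(h_u(0))$, so that $\hat x(t)=\chi(h_u(t))$. We record the residual $d(t)=y(t)-C\hat x(t)$.

Let $\Delta=F-C\chi$ be the mismatch, and let $\mu\ge\max\{1,M\}$ be a Lipschitz constant of $\Delta$. It can be chosen to depend only on $M,\rho,A,B,C$, and it is unknown to the controller. By (3),
$$\|\Delta(h)-d(s)\|\le\mu\big(|h-h_u(s)|_\rho+\rho^s\big).\tag{5}$$
The observer replaces $\mu$ by a trial value $\ell$:
$$\mathcal D_t^\ell(h)=\Big\{\hat d:\ \|\hat d-d(s)\|\le\ell\big(|h-h_u(s)|_\rho+\rho^s\big)\ \text{ for all }0\le s<t\Big\}.\tag{6}$$

**Proposition 1.** *The sets $\mathcal D_t^\ell(h)$ decrease with $t$, and they contain $\Delta(h)$ if $\ell\ge\mu$. For any $\ell>0$, any $\hat d\in\mathcal D_t^\ell(h)$ and any $0\le s<t$,*
$$\|\hat d-\Delta(h)\|\le(\ell+\mu)\big(|h-h_u(s)|_\rho+\rho^s\big).\tag{7}$$

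*Proof.* Each measurement adds a constraint to (6). The inclusion follows from (5), and (7) follows by adding the inequalities in (5) and (6). ∎

For $N\in\{1,2,\dots,\infty\}$, define
$$W_N(\delta)=\prod_{0\le i<N}\max\{1,\rho^i/\delta\}^m.\tag{8}$$
For fixed finite $N$, this has order $\delta^{-Nm}$ as $\delta\to0$. Moreover, $W_N\le W_\infty<\infty$. Comparing $\sum_i\max\{0,\ln(1/\delta)-i\ln(1/\rho)\}$ with its integral gives
$$\ln W_\infty(\delta)=\frac{m\ln^2(1/\delta)}{2\ln(1/\rho)}+O\big(\ln(1/\delta)\big).\tag{9}$$

**Proposition 2.** *The $N$-periodic histories can be partitioned into at most $W_N(\delta/2)$ cells of diameter at most $\delta$. The same holds for $\mathcal H$ with $W_\infty(\delta/2)$ cells.*

*Proof.* For each $i<N$, divide the range of each coordinate of $h_i$ into $\lceil\rho^i/\delta\rceil\le\max\{1,2\rho^i/\delta\}$ intervals of length at most $\delta/\rho^i$. The remaining entries of a periodic history repeat earlier ones with smaller weights. For $\mathcal H$, divide all coordinates in this way. Only finitely many need more than one interval. ∎

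## IV. Periodic Model Predictive Control with Set-Valued Estimates

As in [1], a target computation is followed by a tracking MPC. Here the disturbance estimate is a decision variable of the target computation.

### A. Target computation

A *target* is an admissible $N$-periodic input $p$. We write $|p-p'|_\rho$ for $|h_p(0)-h_{p'}(0)|_\rho$. The first target $p^0$ is arbitrary. At time $kN$, $k\ge1$, let $p^k$ be a global minimizer of
$$\begin{aligned}
\min_{p,\bar x,\hat d}\quad&|p-p^{k-1}|_\rho\\
\text{s.t.}\quad&\bar x_{j+1}=A\bar x_j+Bp(j),\qquad \bar x_N=\bar x_0,\\
&p(j)\in\mathcal U,\qquad C\bar x_j+\hat d_j\in\mathcal Y_j,\\
&\hat d_j\in\mathcal D^\ell_{kN}(h_p(j)),\qquad j=0,\dots,N-1.
\end{aligned}\tag{10}$$
The periodicity constraint forces $\bar x_j=\chi(h_p(j))$. The feasible set is compact, so a minimizer exists whenever it is nonempty. The cost discounts inputs by their age at the switching time, which is what makes the analysis independent of $N$.

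Problem (10) is finite-dimensional, and each distance $|h_p(j)-h_u(s)|_\rho$ is a maximum over $s+N$ entries. It is nonconvex and grows with the data. We make no claim of computational efficiency.

### B. MPC formulation

Choose $Q,R\succ0$ and any horizon $L\ge1$. Let $P$ solve $A^\top PA-P=-Q$, and set $\lambda=\max\{\rho,\|A\|_P\}<1$. For the current target $p$, with $\bar x(t)=\chi(h_p(t))$, solve
$$\begin{aligned}
\min_{u_0,\dots,u_{L-1}}\quad&\|x_L-\bar x(t+L)\|_P^2+\sum_{i=0}^{L-1}\Big(\|x_i-\bar x(t+i)\|_Q^2+\|u_i-p(t+i)\|_R^2\Big)\\
\text{s.t.}\quad&x_0=\hat x(t),\qquad x_{i+1}=Ax_i+Bu_i,\qquad u_i\in\mathcal U,\\
&\|x_1-\bar x(t+1)\|_P\le\lambda\|x_0-\bar x(t)\|_P.
\end{aligned}\tag{11}$$

**Algorithm 1** (Offline design). Choose the model (4), the weights and the horizon. Compute $P$ and $\lambda$. Choose $p^0$ and set $\ell=1$.

**Algorithm 2** (Online operation). At each time $t$:

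1. If $t=kN$ with $k\ge1$, double $\ell$ as long as (10) is infeasible. Then adopt its minimizer $p^k$.
2. Solve (11) and apply its first input.
3. Store $d(t)$ and update $\hat x$.

The next result bounds the effect of switching targets. It does not use periodicity.

**Proposition 3.** *Let $p^0,p^1,\dots$ be any admissible inputs, with $p^k$ used in (11) for $t_k\le t<t_{k+1}$, where $0=t_0<t_1<\cdots$. Put $\bar h(t)=h_{p^k}(t)$ on this interval. Define*
$$\gamma(0)=1,\qquad \gamma(t_k)=|h_{p^k}(t_k)-h_{p^{k-1}}(t_k)|_\rho\quad(k\ge1),$$
*and $\gamma(t)=0$ otherwise. Then (11) is always feasible and, with $\theta=\sqrt\lambda$,*
$$a(t):=|h_u(t)-\bar h(t)|_\rho\le c\max_{0\le s\le t}\theta^{t-s}\gamma(s).\tag{12}$$
*The constant $c$ depends only on $\rho,A,B,Q,R$.*

*Proof.* Let $b(t)=\|\hat x(t)-\chi(\bar h(t))\|_P$. The choice $u_i=p^k(t+i)$ is feasible, and its cost is $b(t)^2$ by the Lyapunov equation. Hence $\|u(t)-p^k(t)\|_R\le b(t)$. The contraction constraint, the Lipschitz continuity of $\chi$ and the definition of $|\cdot|_\rho$ give a constant $c'$ with
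$$b(t+1)\le\lambda b(t)+c'\gamma(t+1),\qquad a(t+1)\le\lambda a(t)+c'b(t)+\gamma(t+1),$$
and with $a(0)\le1$, $b(0)\le c'$. Iterating yields
$$a(t)\le c''\sum_{s=0}^t(t-s+1)\lambda^{t-s}\gamma(s).$$
Since $\lambda=\theta^2$ and $\sum_{i\ge0}(i+1)\theta^i<\infty$, this implies (12). ∎

### C. Convergence analysis

Let $K(\varepsilon)$ be the number of periods that contain a time with $e(t)>\varepsilon$. Our main result bounds this number using only assumptions on the plant and the reference.

**Theorem 1.** *Under Assumptions 1 and 2, Algorithm 2 has the following properties.*

*(i) The value $\ell$ is doubled finitely often, every step is well defined, and $u(t)\in\mathcal U$ for all $t$.*

*(ii) There is a constant $c$, depending only on $M,\rho,A,B,C,Q,R$, such that*
$$K(\varepsilon)\le c\,W_N(\varepsilon/c)\le c\,W_\infty(\varepsilon/c)\qquad\text{for all }\varepsilon>0.\tag{13}$$
*In particular, $\|z(t)-r(t)\|\to0$ and $\operatorname{dist}(y(t),\mathcal Y)\to0$.*

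*(iii) If, in addition, some $c_0>0$ satisfies*
$$\max_{0\le j<N}\operatorname{dist}\big(F(h_p(j)),\mathcal Y_j\big)\ge c_0|p-p^\star|_\rho\qquad\text{for all targets }p,\tag{14}$$
*then $K(\varepsilon)=O(\ln(1/\varepsilon))$ as $\varepsilon\to0$. The implied constant may depend on $N$ and on the closed-loop trajectory.*

*Proof.* We count the periods disturbed by a target switch, and then those in which the observer is inaccurate.

*Step 1: Feasibility.* If $\ell\ge\mu$, then $p^\star$ with $\hat d_j=\Delta(h_{p^\star}(j))$ is feasible in (10) by Prop. 1. Thus $\ell\le2\mu$ at all times, and $\ell$ takes at most $n_\ell=2+\log_2\mu$ values. Together with Prop. 3, this proves (i).

*Step 2: Large switches are rare.* Let $g_0=1$ and $g_k=|p^k-p^{k-1}|_\rho\le1$. Suppose that periods $1\le k<k'$ use the same $\ell$. Since the observer sets decrease, $p^{k'-1}$ was feasible in (10) at period $k$. Optimality of $p^k$ gives
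$$|p^{k'-1}-p^{k-1}|_\rho\ge g_k.\tag{15}$$
For each value of $\ell$, the histories $h_{p^{k-1}}(0)$ with $g_k>\delta$ therefore lie in distinct cells of Prop. 2. Including $k=0$, we obtain
$$\#\{k:g_k>\delta\}\le(n_\ell+1)W_N(\delta/2).$$

Define $G_k=\max_{0\le j\le k}\theta^{k-j}g_j$. If $G_k>\delta$, then $g_{k-i}>\delta\theta^{-i}$ for some $i\ge0$, which requires $\delta\theta^{-i}<1$. For such $i$, the first factor in (8) and monotonicity of the others give $W_N(\delta\theta^{-i}/2)\le\theta^iW_N(\delta/2)$. Summing over $i$,
$$\#\{k:G_k>\delta\}\le\frac{n_\ell+1}{1-\theta}\,W_N(\delta/2).\tag{16}$$

*Step 3: Error estimates.* For $t$ in period $k$, we have $\rho^t\le\theta^k\le G_k$. By (12), $a(t)$ is also bounded by a constant times $G_k$. Put $\bar e(t)=\operatorname{dist}(F(\bar h(t)),\mathcal Y_t)$. Then (3) gives
$$|e(t)-\bar e(t)|\le M\big(a(t)+\rho^t\big)\le c_1G_k.\tag{17}$$
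Now let $s$ belong to an earlier period $k'<k$. Problem (10) provides $\hat d\in\mathcal D^\ell_{kN}(\bar h(t))$ with $C\chi(\bar h(t))+\hat d\in\mathcal Y_t$. By (7) and $\ell\le2\mu$,
$$\begin{aligned}
\bar e(t)\le\|\hat d-\Delta(\bar h(t))\|&\le3\mu\big(|\bar h(t)-\bar h(s)|_\rho+a(s)+\rho^s\big)\\
&\le c_1\big(|\bar h(t)-\bar h(s)|_\rho+G_{k'}\big).
\end{aligned}\tag{18}$$
One constant $c_1$ serves in both estimates, and it depends only on the quantities listed in (ii).

*Step 4: Counting.* Set $\delta=\varepsilon/(3c_1)$. In every period counted by $K(\varepsilon)$ that has $G_k\le\delta$, select a time with $e(t)>\varepsilon$. If two selected times $s<t$ had $\bar h(s)$ and $\bar h(t)$ in the same cell, then (17) and (18) would give $e(t)\le3c_1\delta=\varepsilon$, a contradiction. There are thus at most $W_N(\delta/2)$ such periods. Adding (16) proves (13). Since $K(\varepsilon)$ is finite for every $\varepsilon>0$, we have $e(t)\to0$.

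Part (iii) is proved in the appendix. ∎

Condition (14) holds, for example, for a stable linear plant whose transfer matrix from $u$ to $z$ has full column rank at the $N$th roots of unity. Its periodic input-output map is then linear and injective. This includes the plant in Remark 1.

**Remark 2.** If the measurements carry noise with a known bound $\nu$, add $\nu$ to the radius in (6). The inclusion in Prop. 1 is preserved, while (7) and (18) gain the term $2\nu$. Measurements enter nowhere else, so (13) then bounds $K(\varepsilon+2\nu)$.

**Remark 3.** Theorem 1 does not cover plants without fading memory, for which the conditional statement in [1] may still apply. The two schemes can be combined. Run [1, Alg. 2] while it is feasible and its error stays below a chosen envelope that tends to zero, and start Algorithm 2 at the first violation. If Assumption 1 holds initially, it holds from that time with $2M$ in place of $M$, so Theorem 1 applies.

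## V. Extension to Non-Periodic References

We now allow any reference that is known in advance, and we weaken the regularity of the plant.

### A. General fading memory

Let $\omega$ be a continuous nondecreasing function on $[0,1]$ with $\omega(0)=0$ and $\omega(s)\ge s$. Replace (3) by
$$\|F(h)-F(h')\|\le M\omega(|h-h'|_\rho),\qquad\|y(t)-F(h_u(t))\|\le M\omega(\rho^t),\tag{19}$$
where $\omega$ is known and $M$ is not. In (5)–(7), replace $|h-h_u(s)|_\rho+\rho^s$ by $\omega(|h-h_u(s)|_\rho)+\omega(\rho^s)$. Prop. 1 then holds with the same proof, for some $\mu\ge\max\{1,M\}$.

The single choice $\omega(s)=1/(1+\ln(1/s))$ covers every plant that satisfies (3) with some unknown rate $\rho_0<1$. To see this, choose $\alpha\in(0,1]$ with $\rho_0\le\rho^\alpha$. Then $|h-h'|_{\rho_0}\le|h-h'|_\rho^\alpha$ and $\rho_0^t\le(\rho^t)^\alpha$, while $s^\alpha\le\omega(s)/\alpha$.

### B. Target selection

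Step 2 above compared all targets at a common phase. Without a period there is no such phase. Instead, the controller waits for a time at which the old and new targets are close. For admissible inputs, define
$$\sigma(p,p')=\liminf_{t\to\infty}|h_p(t)-h_{p'}(t)|_\rho.$$

Start with $t_0=0$, $\ell=1$ and any admissible $p^0$. At time $t_{k-1}$, $k\ge1$, define the optimistic error
$$\hat e_k(p,t)=\inf\Big\{\operatorname{dist}\big(C\chi(h_p(t))+\hat d,\mathcal Y_t\big):\hat d\in\mathcal D^\ell_{t_{k-1}}(h_p(t))\Big\},$$
with $\inf\emptyset=\infty$. Let $\mathcal Z_k$ be the set of admissible $p$ with $\hat e_k(p,t)\to0$ as $t\to\infty$. Double $\ell$ as long as $\mathcal Z_k$ is empty, and put
$$\delta_k=\inf_{p\in\mathcal Z_k}\sigma(p,p^{k-1}).$$
Choose $p^k\in\mathcal Z_k$ with $\sigma(p^k,p^{k-1})<\delta_k+1/k$. Then choose $t_k>t_{k-1}$ such that
$$|h_{p^k}(t_k)-h_{p^{k-1}}(t_k)|_\rho<\delta_k+\frac1k,\qquad\sup_{t\ge t_k}\hat e_k(p^k,t)\le\frac1k.\tag{20}$$
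Such a time exists, because the first inequality holds at infinitely many times and the second at all large times. The MPC (11) follows $p^{k-1}$ until $t_k$ and then switches to $p^k$.

### C. Convergence analysis

**Theorem 2.** *Let the plant satisfy (19), and let the entire reference be known. If some admissible input achieves $e(t)\to0$, then the controller above is well defined, applies admissible inputs, and achieves $e(t)\to0$.*

The trackability condition is also necessary, even for a controller that knows the plant.

*Proof.* For $\ell\ge\mu$, Prop. 1 and (19) show that the assumed input belongs to every $\mathcal Z_k$. Hence $\ell\le2\mu$, and $\ell$ is constant from some index $k_0$ on. From then on the sets $\mathcal Z_k$ decrease. Problem (11) is feasible by Prop. 3.

We first show that $\delta_k\to0$. For $k_0\le k<k'$, we have $p^{k'-1}\in\mathcal Z_k$, so
$$\sigma(p^{k'-1},p^{k-1})\ge\delta_k.$$
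Take any finite set of indices $k\ge k_0$ with $\delta_k>\delta$. At one sufficiently late time, the histories of the corresponding inputs $p^{k-1}$ have pairwise distances greater than $\delta$. By Prop. 2, the set has at most $W_\infty(\delta/2)$ elements. Thus $\delta_k\to0$, and (20) and (12) give $a(t)\to0$.

Fix $\delta\in(0,\frac12]$, and choose $T$ such that $a(t)\le\delta$ and $\rho^t\le\delta$ for $t\ge T$. Partition $\mathcal H$ as in Prop. 2. There are finitely many cells, so there is a $T'$ such that every cell visited by $h_u$ from time $T$ on is visited during $[T,T')$.

Let $t_{k-1}\ge T'$ and $t_k\le t<t_{k+1}$. Choose $s\in[T,T')$ with $h_u(s)$ in the cell of $h_u(t)$. Then $|\bar h(t)-h_u(s)|_\rho\le2\delta$. By Prop. 1, every element of $\mathcal D^\ell_{t_{k-1}}(\bar h(t))$ is within $6\mu\,\omega(2\delta)$ of $\Delta(\bar h(t))$. By (19), $\|y(t)-F(\bar h(t))\|\le2\mu\,\omega(\delta)$. With (20), this gives
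$$e(t)\le1/k+8\mu\,\omega(2\delta).$$
Let $t\to\infty$ and then $\delta\to0$. ∎

## VI. Lower Bounds

The bound (13) is large, and Theorem 2 uses unlimited preview. We show that both features belong to the problem. Below, a controller is any rule, possibly randomized, that selects admissible inputs from the information available to it.

**Theorem 3.**

*(a) Fix $N,m,\rho,M,\varepsilon$, and let $\mathcal U=[0,1]^m$, $\mathcal Y=\mathbb R$, $H=1$ and $r=0$. For every controller, even one that knows these quantities, there is a plant satisfying Assumptions 1 and 2 such that, with probability at least $1/2$,*
$$K(\varepsilon)\ge\left\lfloor\frac{W_N(4\varepsilon/M)}{2N^2}\right\rfloor.\tag{21}$$

*(b) There is a plant satisfying Assumption 1 with the following property. Let $\Lambda:\mathbb Z_{\ge0}\to\mathbb Z_{\ge0}$ be arbitrary. For every controller that knows the plant and, at time $t$, the reference up to time $t+\Lambda(t)$, some exactly trackable reference gives $\limsup_{t\to\infty}e(t)\ge1/4$ almost surely.*

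*Proof.* (a) For an admissible $N$-periodic input $q$, let the plant be $y(t)=F_q(h_u(t))$, where
$$F_q(h)=\min\Big\{2\varepsilon,\ M\min_{0\le j<N}\ \max_{0\le i<N}\rho^i\|h_i-q(j-1-i)\|\Big\}.$$
This has the form (1), with the last $N$ inputs as its state. It satisfies Assumption 1, and it satisfies Assumption 2 with $p^\star=q$.

Draw $q$ uniformly from $\mathcal U^N$. First feed the controller the constant output $2\varepsilon$. The resulting input is independent of $q$. For fixed $t$ and $j$, the probability that the inner maximum at $h=h_u(t)$ is below $2\varepsilon/M$ is at most
$$\prod_{i<N}\min\{1,4\varepsilon/(M\rho^i)\}^m=1/W_N(4\varepsilon/M).$$
Let $K_0$ be the right side of (21). A union bound over $t<K_0N$ and $j<N$ shows that, with probability at least $1/2$, $F_q(h_u(t))=2\varepsilon$ for all $t<K_0N$. On this event, induction on $t$ shows that the true closed loop with the same random seed has the same inputs and outputs up to that time. Hence $K(\varepsilon)\ge K_0$. By averaging, some fixed $q$ has this property with probability at least $1/2$.

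(b) Before rescaling the input, take $\mathcal U=[-2,2]$, $H=I_3$, $\mathcal Y=\mathbb R^3$ and
$$y(t)=\big(|u(t-1)|,\ |u(t-1)-u(t-2)|,\ \max\{u(t-1)-1,0\}\big).$$
Let $r$ be the response to a concatenation of blocks $(0,s_i,\dots,s_i,2s_i)$, where the $s_i\in\{-1,1\}$ are independent fair signs. The reference depends on $s_i$ only through the third output following the last input of block $i$. Make each block so long that this value has not entered the preview when the second input of the block is chosen. The lengths depend only on $\Lambda$.

Suppose that all outputs following the inputs of block $i$ have error below $1/4$. The first two output components force the applied inputs, from the second to the last, to be nonzero and of one sign. The third component forces this sign to be $s_i$. Conditionally on the random seed and the earlier signs, the second input has sign $s_i$ with probability at most $1/2$. Thus, almost surely, infinitely many blocks produce an error of at least $1/4$. Fubini's theorem provides a fixed sign sequence with this property. ∎

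For fixed $N$, (13) and (21) both have order $\varepsilon^{-Nm}$. To compare them uniformly in $N$, take $N=\lceil\ln(M/(4\varepsilon))/\ln(1/\rho)\rceil$ in (21), so that $W_N(4\varepsilon/M)=W_\infty(4\varepsilon/M)$. By (9), the best guarantee that holds for all periods is
$$\exp\left(\frac{m\ln^2(1/\varepsilon)}{2\ln(1/\rho)}+O\big(\ln(1/\varepsilon)\big)\right),$$
and Algorithm 2 attains it without knowing $\varepsilon$ or $M$.

## VII. Conclusion

For plants with exponentially fading memory, Π-MPC with a set-valued observer

- tracks every reference that an admissible periodic input can produce, under arbitrary mismatch and active constraints,
- has a period-independent bound on its inaccurate periods, with an optimal leading exponent, when the fading rate is known, and
- extends to all asymptotically trackable references when full preview is available.

Plants without fading memory, output constraints during learning, and tractable forms of (10) remain open.

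## Appendix

*Proof of Theorem 1(iii).* Let $v_k=|p^k-p^\star|_\rho\le1$ and $\beta=\sqrt\theta$. Define $S_0=1$ and $S_k=\max\{\beta S_{k-1},v_k\}$. Then $S_j\le\beta^{j-k}S_k$ for $j\le k$. The triangle inequality gives $g_j\le2S_j/\beta$ for $j\geq1$, and this also holds for $j=0$. Hence
$$\theta^{k-j}g_j\le2\beta^{k-j-1}S_k.\tag{22}$$
Any two targets satisfy $|h_p(t)-h_{p'}(t)|_\rho\le\rho^{-N}|p-p'|_\rho$. In period $k$ we therefore have $\bar e(t)\le M\rho^{-N}v_k$. By (17) and (22), $e(t)$ is at most a constant times $S_k$. It suffices to count the indices with $S_k>\varepsilon$.

*Growth of $S_k$.* By (16), (17) and part (ii), $\bar e(t)\to0$. Condition (14) then gives $p^k\to p^\star$. After the last doubling of $\ell$, the sets of feasible targets in (10) are closed and decreasing, so they all contain $p^\star$. For large $k$, it follows that $g_k\le v_{k-1}$ and $v_k\le2v_{k-1}$. Since all $S_k$ are positive, there is a $\kappa\ge2$ with $S_k\le\kappa S_{k-1}$ for every $k\ge1$.

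*Records at one scale.* Call $k\ge1$ a *record* if $S_k=v_k$. We claim that the number of records with $v_k\in(\tau/2,\tau]$ is bounded independently of $\tau$. Set $\eta=c_0/(4c_1)$, and fix an integer $J\geq0$ with $2\beta^J\le\eta$.

If such a record has $G_k>\eta\tau$, then (22) shows that $g_j>\eta\tau$ for some $j\in[k-J,k]$. Either $j=0$, or $p^{j-1}$ lies within $\beta^{-J-1}\tau$ of $p^\star$. For each value of $\ell$, these targets are $\eta\tau$-separated by (15). A volume comparison in $\mathbb R^{Nm}$ bounds their number independently of $\tau$. Each $j$ accounts for at most $J+1$ records.

Now take two of the remaining records, $k'<k$. Apply (14) and (18), with $s=t-(k-k')N$, to obtain
$$c_0\tau/2<c_1\big(\rho^{-N}|p^k-p^{k'}|_\rho+\eta\tau\big).$$
These targets are therefore $\rho^N\eta\tau$-separated, and they lie within $\tau$ of $p^\star$. A second volume comparison proves the claim.

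*Summation.* Adding over dyadic scales shows that $O(\ln(1/\varepsilon))$ records have $S_k>\varepsilon$. The quantity $\ln\max\{S_k,\varepsilon\}$ stays in $[\ln\varepsilon,0]$. It increases only at those records, each time by at most $\ln\kappa$. At every other index $k\ge1$ with $S_k>\varepsilon$, it decreases by $\ln(1/\beta)$. Hence there are also $O(\ln(1/\varepsilon))$ such indices. ∎

**Proposition 4.** *Suppose that (1) starts in a compact set that is invariant under admissible inputs and on which $g^{\mathrm f}$ is Lipschitz. Suppose also that, for some $c>0$ and $\rho_0\in(0,\rho)$, any two solutions in this set satisfy*
$$\|x^{\mathrm f}(t)-\tilde x^{\mathrm f}(t)\|\le c\rho_0^t+c\sum_{i=0}^{t-1}\rho_0^i\|u(t-1-i)-\tilde u(t-1-i)\|.$$
*Then Assumption 1 holds.*

*Proof.* Let $L_g$ be a Lipschitz constant of $g^{\mathrm f}$. Let $F_n(h)$ be the output reached from $x^{\mathrm f}(0)$ by applying $h_{n-1},\dots,h_0$ in this order. For $n'>n$, the two input sequences share their last $n$ entries, so $\|F_{n'}(h)-F_n(h)\|\le L_gc\rho_0^n$. Thus $F=\lim_nF_n$ exists, and $\|y(t)-F(h_u(t))\|\le L_gc\rho_0^t$. Comparing the inputs defined by $h$ and $h'$ and letting $n\to\infty$ gives
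$$\|F(h)-F(h')\|\le\frac{L_gc}{1-\rho_0/\rho}\,|h-h'|_\rho.\qquad∎$$
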